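# MULTIPLIER FUNCTIONS THAT DO NOT RAISE THE DEGREE.

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

We ask when a form that is nonnegative under homogeneous equality constraints can be made nonnegative everywhere by polynomial multipliers, with no increase of degree. The constraints are assumed to generate the ideal of a nonsingular irreducible real projective variety that has a real point and spans its ambient space. Such multipliers exist for all forms exactly when the variety is a projective space, a rational normal curve, a rational normal scroll surface with real rulings, or the Veronese surface. Otherwise they fail to exist for some form of degree two or four. In particular, every nonnegative ternary form of degree 4k is a nonnegative form of degree 2k in the six quadratic monomials. The case k = 1 is Hilbert's theorem on ternary quartics.

## TABLE OF CONTENTS

1. Introduction
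2. Known results on varieties and curves
3. Multiplier functions of natural degree
4. Scroll surfaces
5. The Veronese surface
6. Examples
7. Computational aspects
8. References

## 1. INTRODUCTION.

Let a polynomial $f(u)$ be minimized subject to polynomial equations $g(u)=0$. Mårtensson [1], generalizing Hestenes' method and a construction also studied by Fletcher [2], converts such a problem into the unconstrained minimization of

$$H(u,c)=f(u)+\mu^T(u)g(u)+c\,g^T(u)g(u),$$

where the multiplier $\mu$ is a function of $u$. His theory is local. For quadratic $f$ and linear $g$, however, it gives an affine $\mu$ and a quadratic $H$ with the correct global minimum, even for singular problems. The unconstrained problem is then of the same kind as the original one. He asks whether multiplier functions of other structures exist.

We determine for which nonsingular irreducible constraints this exact conversion, with no increase of degree, is available in every even degree. After subtracting the optimal value and homogenizing, the question is whether a form $f$ that is nonnegative on $g=0$ satisfies

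$$f+\mu^Tg\ge 0\ \text{ on } \mathbb R^n,\qquad \deg\mu^i=\deg f-\deg g^i .$$

Earlier work follows two lines.

The first keeps the degree and restricts $f$ to be quadratic. Finsler's lemma [3] treats one quadratic constraint, and Hilbert's theorem on ternary quartics [4] treats the Veronese surface. Blekherman, Smith and Velasco [5] showed that the answer for quadratic $f$ is positive exactly on varieties of minimal degree. Here nonnegative forms are sums of squares. On surfaces that description is lost in higher degree.

The second admits general $f$. Scheiderer [6] extended nonnegative polynomials from nonsingular affine curves without preserving the degree, and Fernando [7] studied the analytic extension problem. Nie [8] expressed Lagrange multipliers as polynomials, whose degree may be much larger than the one above. Baldi et al. [9] obtained extensions of the same degree from elliptic normal curves, apart from the lowest degrees. We know of no earlier result covering all degrees on a nonlinear variety of dimension greater than one.

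Section 2 collects known results. Section 3 states the classification, Theorem 1, and reduces its positive part to an estimate for the gradient of the Lagrangian. Section 4 proves the estimate on scroll surfaces, using determinantal representations in the manner of Dixon and Beauville [10]. Section 5 treats the Veronese surface. There the obstruction is a splitting of a vector bundle, as in Atiyah's theory of connections [11], and it is excluded by comparing Petrovsky's inequality [12] with Castelnuovo's. Section 6 gives consequences and the counterexamples that complete the classification. Section 7 comments on computation.

## 2. KNOWN RESULTS ON VARIETIES AND CURVES.

Throughout, $X\subset\mathbb P^{n-1}$ is defined over $\mathbb R$, is nonsingular and irreducible over $\mathbb C$, has a real point, and lies in no hyperplane. The real forms $g^1,\dots,g^m$ generate its homogeneous ideal $I$. Sheaves are taken over $\mathbb C$, and $K$ denotes the canonical class.

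The *Veronese surface* is parametrized by the symmetric matrices $u=xx^T$, $x\in\mathbb C^3$.

For integers $a_j\ge1$, the *scroll* $S(a_0,\dots,a_k)$ is parametrized by

$$u=\big(x_0^{\,i}x_1^{\,a_j-i}y_j\big)_{0\le j\le k,\ 0\le i\le a_j}.$$

It is the projective bundle $p:X\to\mathbb P^1$ of $\mathcal E=\bigoplus\mathcal O(a_j)$. For $k=0$ it is a rational normal curve. Let $\eta$ be the hyperplane class, $\rho$ the class of a fibre, and $e=\sum a_j$. Then $K=-(k+1)\eta+(e-2)\rho$. For $k\ge1$, sections of line bundles are the polynomials in $(x,y)$ of the corresponding class, where $x_i$ has class $\rho$ and $y_j$ has class $\eta-a_j\rho$.

These varieties are projectively normal, and their ideals are generated by quadrics [13]. They always carry the real structure given by the parametrization.

**Lemma 1** ([5], [13])

Every quadratic form that is nonnegative on $X$ is a sum of squares modulo $I$ if and only if $X$ is, after a real linear change of coordinates, the whole space, a quadric hypersurface, a scroll, or the Veronese surface.

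The list in [13] is over $\mathbb C$, and the real forms are found as follows. A real form of a projective space with a real point is the standard one. On a scroll with $k\ge1$ and $e\ne2$, conjugation fixes $\eta$ and $K$, hence $\rho$. The ruling is therefore real, its base has a real point, and $\mathcal E$ splits over $\mathbb R$. A scroll with $e=2$ is a quadric.

**Lemma 2** ([14])

For a scroll, $I^2$ has a linear resolution. Hence $H^1(\mathcal I_X^2(d))=0$ for $d\ge3$, and $I_d\to H^0(N^*(d))$ is onto, where $N^*$ is the conormal bundle.

**Lemma 3** ([15, Ch. 4], [16, §12])

Let $C=\{\gamma=0\}$ be an integral curve on a nonsingular rational projective surface, with normalization $\nu:\hat C\to C$. Let $\mathcal A$ be the adjoint ideal, that is, the annihilator of $\nu_*\mathcal O_{\hat C}/\mathcal O_C$. Let $\pi$ be a sequence of point blow-ups, and $E_i$ the total transforms of its exceptional curves.

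i) We have $\mathcal A\,\omega_C=\nu_*\omega_{\hat C}$ and $H^1(\mathcal A(K+C))=0$. The ideal $\mathcal A$ contains $\gamma$ and its first derivatives.

ii) Suppose that the centres have multiplicities $r_i\ge2$ on the successive strict transforms, and let $\tilde C$ be the last strict transform. The conductor of $\tilde C\to C$ is the restriction of $\pi_*\mathcal O(-\sum(r_i-1)E_i)$, and this ideal contains $\mathcal A$.

iii) Suppose that $E=\sum m_iE_i$ has nonpositive intersection with every exceptional curve. Then $\pi_*\mathcal O(-E)$ generates $\mathcal O(-E)$ and has colength $\sum m_i(m_i+1)/2$.

**Lemma 4** (Castelnuovo; see [17, Ch. 3])

An integral curve of degree $\delta$ spanning $\mathbb P^r$, $r\ge2$, has arithmetic genus at most $\sum_{j\ge1}\max\{0,\delta-1-(r-1)j\}$.

## 3. MULTIPLIER FUNCTIONS OF NATURAL DEGREE.

**Definition 1**

Let $f$ be a real form of even degree $d$ that is nonnegative on $X$. A *natural multiplier function* for $f$ is a vector of real forms $\mu^i$ of degrees $d-\deg g^i$ such that $f+\mu^Tg\ge0$ on $\mathbb R^n$. Forms of negative degree are zero.

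Existence does not depend on the choice of generators of $I$.

**Theorem 1**

For $X$ as in Section 2, the following are equivalent.

i) Every form of even degree that is nonnegative on $X$ has a natural multiplier function.

ii) This holds in degrees two and four.

iii) After a real linear change of coordinates, $X$ is the whole space, a rational normal curve, a scroll $S(a,b)$, or the Veronese surface.

The proof is completed in Section 6.

We write $P\prec f$ if $|P|^2\le\text{const}\cdot f$ at the real points of the cone over $X$ with $|u|=1$. By compactness this is a local condition, and we use the same notation for local sections. Recall that a smooth nonnegative function on a manifold satisfies $|\nabla f|^2\le \text{const}\cdot f$ locally.

The next theorem is a global counterpart of the condition imposed on singular problems in [1].

**Theorem 2**

Let the $g^i$ be quadrics, and let $f$ be nonnegative on $X$, of even degree $d\ge4$. Suppose that a complex form $L$ of degree $d$ agrees with $f$ on $X$ and satisfies $L_u\prec f$. Then

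$$H(u,c)=\operatorname{Re}L+c\,|u|^{d-4}g^Tg\ \ge\ 0$$

on $\mathbb R^n$ for all large $c$. In particular, $f$ has a natural multiplier function.

Proof: We may assume that $L$ is real. Let $|u|=1$, let $v$ be a nearest feasible unit vector, and put $t=|u-v|$. Nonsingularity and compactness give $t\le C_1|g(u)|$. By Taylor's formula,

$$L(u)\ge f(v)-C_2\sqrt{f(v)}\,t-C_3t^2\ge-(C_2^2/4+C_3)\,t^2 .$$

The assertion follows by homogeneity. ∎

For the rest of this section, $X$ is $S(a,b)$ or the Veronese surface. We regard $f$ as a polynomial in the parameters $(x,y)$ or $x$.

**Lemma 5**

A nonzero nonnegative form on $X$ can be written

$$f=(h_1^2+h_2^2)\,\gamma_1\cdots\gamma_r ,$$

where $h_1,h_2$ are real and of the same class, and the $\gamma_j$ are real, nonnegative, pairwise nonproportional and irreducible over $\mathbb C$. The class of each $\gamma_j$ is divisible by two.

Proof: Factor $f$ over $\mathbb C$. Conjugate pairs and even powers of real factors combine into $|h_1+ih_2|^2$. What remains is nonnegative and squarefree, so its real zeros on $X$ are singular points of a reduced curve and are finite in number. The zeros of each $\gamma_j$ therefore have codimension at least two in the real parameter space, and $\gamma_j$ does not change sign.

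On the Veronese surface this forces even degree. On the scroll, the substitutions $y\mapsto-y$ and $(x,y_j)\mapsto(-x,(-1)^{a_j}y_j)$ multiply a polynomial of class $\delta\eta+k\rho$ by $(-1)^\delta$ and $(-1)^k$. Hence $\delta$ and $k$ are even. ∎

We attach an ideal to each such factor $\gamma$. A real point of $C=\{\gamma=0\}$ has even multiplicity. After it is blown up, the strict transform again has a nonnegative local equation. Continue until the strict transform $\tilde C$ has no real points. The process ends because every centre is a singular point of the curve.

Let $\pi$ be the composite map and $2m_1,\dots,2m_N$ the multiplicities. Put

$$E=\sum m_iE_i,\qquad \mathcal J_\gamma=\pi_*\mathcal O(-E).$$

Since $\pi^*C=\tilde C+2E$, Lemma 3 iii) applies to $E$.

**Lemma 6**

i) Every local section $P$ of $\mathcal J_\gamma$ satisfies $P\prec\gamma$.

ii) We have $\mathcal A\subset\mathcal J_\gamma$ and $H^1(\mathcal J_\gamma(K+C))=0$.

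iii) On the normalization of an integral curve $\Gamma\ne C$, the ideal $\mathcal J_\gamma$ defines a divisor of degree at most $\frac12\,C\cdot\Gamma$.

Proof: Near a real point of the blown-up surface, $\pi^*\gamma$ is a positive unit times the square of an equation of $E$. Since $\pi$ is proper and onto on real points, this gives i).

Part ii) follows from $2m_i-1\ge m_i$ and Lemma 3, since $\mathcal J_\gamma/\mathcal A$ has finite support.

If $\tilde\Gamma$ is the strict transform, the degree in iii) is $E\cdot\tilde\Gamma=\frac12(C\cdot\Gamma-\tilde C\cdot\tilde\Gamma)$. ∎

## 4. SCROLL SURFACES.

Let $X=S(a,b)$. Then $\eta^2=e$, $\eta\cdot\rho=1$ and $\rho^2=0$. Put $M=e\rho-\eta$, so that $\mathcal O(M)$ is the kernel of $p^*\mathcal E\to\mathcal O(\eta)$.

**Lemma 7**

If $\gamma$ is irreducible of class $\delta\eta$, then $\gamma$ is the restriction of a form of degree $\delta$ in $u$ whose first derivatives restrict to sections of the adjoint ideal.

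Proof: We have $M\cdot C=0$. A general line bundle $\Theta$ on $\hat C$, of degree one less than the genus, therefore has the property that neither $\Theta$ nor $\Theta(M)$ has cohomology. Put $\mathcal L=(\nu_*\Theta)(\rho)$. The map $C\to\mathbb P^1$ is finite of degree $\delta$, so

$$p_*\mathcal L\cong p_*\mathcal L(M)\cong\mathcal O^\delta .$$

The ideal of the diagonal in $X\times_{\mathbb P^1}X$ is $\mathcal O(-\eta)\boxtimes\mathcal O(M)$. Tensor the resolution of the diagonal with $\mathcal L$ on the second factor and push forward to the first. This gives

$$0\to\mathcal O(-\eta)^\delta\xrightarrow{\ A\ }\mathcal O^\delta\to\mathcal L\to0 .$$

The entries of $A$ are linear forms in $u$, and after scaling $\det A=\gamma$ on $X$.

Fix a point of $C$. After a general change of basis of $\mathcal O^\delta$, each basis vector generates $\mathcal L$ near that point as a module over $\nu_*\mathcal O_{\hat C}$. Deleting any row of $A$ then gives a local presentation of $\nu_*\mathcal O_{\hat C}/\mathcal O_C$. The maximal minors of a presentation annihilate the module. Hence all minors of $A$ of order $\delta-1$ lie in $\mathcal A$, and so do the derivatives of $\det A$. ∎

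**Theorem 3**

Every form of even degree $d\ge4$ that is nonnegative on $S(a,b)$ has a natural multiplier function.

Proof: Forms that have such a function are closed under addition. By Lemma 5 we may thus assume that $f=h^2\prod\gamma_j$ with $h$ real and nonzero. Put $\mathcal J=h\prod\mathcal J_{\gamma_j}$. This ideal contains $f$ and its first derivatives along $X$, and its sections are $\prec f$. By Theorem 2 it suffices to find an extension $L$ of $f$ whose derivatives $L_u$ restrict to sections of $\mathcal J$.

List the curves $\{\gamma_j=0\}$, together with the complex components of $\{h=0\}$ repeated by multiplicity, as $C_1,\dots,C_r$. If $C_i$ comes from $\gamma_j$, put $D_i=\frac12C_i$ and $\mathcal J_i=\mathcal J_{\gamma_j}$. If it comes from $h$, put $D_i=C_i$ and $\mathcal J_i=\mathcal O$. In the Picard group,

$$D_i=d_i\eta+k_i\rho,\qquad d_i\ge0,\qquad \eta\cdot D_i>0,\qquad \sum D_i=\tfrac d2\,\eta .$$

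If all $k_i$ vanish, extend $h$ arbitrarily and each $\gamma_j$ by Lemma 7. The product of the extensions, with that of $h$ squared, is the required $L$. We assume from now on that some $k_i\ne0$, and proceed in three steps.

*Step 1. Reduction to a vanishing statement.* The map $(P_j)\mapsto\sum P_j\,du_j$ gives an exact sequence of bundles

$$0\to N^*(d)\to\mathcal O_X(d-1)^n\to\mathcal P\to0,$$

where $\mathcal P$ is the bundle of homogeneous one-forms of degree $d$ on the cone. Now $df$ is a section of $\mathcal J\otimes\mathcal P$. If $H^1(\mathcal J\otimes N^*(d))=0$, then $df=\sum P_j\,du_j$ with $P_j\in H^0(\mathcal J(d-1))$. By Lemma 2, the vector $(P_j)-f_u$ is the gradient on $X$ of an element of $I_d$. Adding this element to $f$ gives $L$.

To compute $N^*$, note that $N^*(\eta)$ consists of the linear forms vanishing to second order on $X$ at a given point. Such a form is the equation of the ruling through the point, multiplied by a section of $\mathcal O(\eta-\rho)$ that vanishes there. Thus $N^*(\eta+\rho)$ is the kernel of the composite

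$$H^0(\mathcal O(\eta-\rho))\otimes\mathcal O\to p^*\mathcal E(-\rho)\to\mathcal O(\eta-\rho).$$

Both maps are onto, with kernels $\mathcal O(-\rho)^{e-2}$ and $\mathcal O(M-\rho)$. Since $K=M-\eta-2\rho$, we obtain

$$0\to\mathcal O(K-M)^{e-2}\to N^*\to\mathcal O(K)\to0 .$$

For $T=0$ and $T=-M$, define

$$\mathcal F_i=\Big(\prod_{j\ge i}\mathcal J_j\Big)\Big(K+T+\sum_{j\ge i}C_j\Big).$$

Division by $h$ identifies $\mathcal J(d\eta+K+T)$ with $\mathcal F_1$. It remains to prove $H^1(\mathcal F_1)=0$ for both values of $T$. We may order the curves differently in the two cases.

*Step 2. Removal of one curve.* Put $S_i=\sum_{j>i}D_j$. We claim that $H^1(\mathcal F_{i+1})\to H^1(\mathcal F_i)$ is onto whenever

$$(S_i+T)\cdot D_i>0. \tag{1}$$

The map $\mathcal F_{i+1}\to\mathcal F_i$ is multiplication by the equation of $C_i$. Up to a subsheaf with finite support, its cokernel is

$$\Big(\prod_{j\ge i}\mathcal J_j\Big)\,\omega_{C_i}\Big(T+\sum_{j>i}C_j\Big).$$

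At most one nontrivial ideal in this product belongs to the curve $C_i$ itself, and that ideal contains the adjoint ideal. By Lemmas 3 i) and 6 iii), the sheaf therefore contains $\nu_*(\omega_{\hat C_i}\otimes\mathc{N})$ with finite colength, for a line bundle $\mathcal N$ with

$$\deg\mathcal N\ge(S_i+T)\cdot C_i .$$

If a later $C_j=2D_j$ coincides with $C_i$, this estimate uses $C_j^2\ge0$. That holds because the only possible negative curve is a section, whose class is not even. Under (1) the degree is positive, so the cokernel has no $H^1$. This proves the claim.

*Step 3. Choice of the order.* First let $T=0$. Then $H^1(\mathcal F_r)=0$ by Lemma 3 i). Split the list into two nonempty parts with sums $S=d'\eta+k'\rho$ and $S'=d''\eta-k'\rho$, named so that $k'\ge0$. Then

$$S\cdot S'=d'(\eta\cdot S')+k'd''>0,$$

since $d'=0$ forces $k',d''>0$. We can thus choose the curves from the last to the first so that (1) holds for all $i<r$.

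Next let $T=-M$. The bundle $\mathcal F_{r+1}=\mathcal O(-\eta-2\rho)$ has degree $-1$ on the rulings, so it has no cohomology. Order the curves so that $k_1\le\dots\le k_r$. Since $\sum k_i=0$ and not all $k_i$ vanish, we have $k_1+\dots+k_i<0$ for $1\le i<r$. Writing $S_i=d'\eta+k'\rho$, we have $k'\ge0$ and

$$(S_i+T)\cdot D_i=d'(\eta\cdot D_i)+k'd_i+k_i .$$

This is positive if $k_i>0$. If $k_i\le0$, then $i<r$, $d_i\ge1$, $k'>0$ and $k'+k_i\ge0$. The expression is then nonnegative, and it can vanish only if $i=1$, $d_1=1$ and $d'=0$. That would mean $d=2$. Hence (1) holds for all $i$. ∎

## 5. THE VERONESE SURFACE.

We now work on $\mathbb P^2$, and twists refer to the class of a line. Let

$$Q=\mathcal O^3/\mathcal O(-1)\,x ,$$

so that $\det Q=\mathcal O(1)$.

In the next three lemmas, $f$ is a nonnegative ternary form of degree $2d$ that is irreducible over $\mathbb C$. Put $C=\{f=0\}$, $\mathcal J=\mathcal J_f$ and $\mathfrak j=\mathcal J\mathcal O_C$. Let $\mathcal O'$ be the sheaf of rational functions $\psi$ on $C$ such that $\psi\,\mathfrak j\subset\mathcal O_C$.

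**Lemma 8**

The sheaf $\mathcal O'$ is the structure sheaf of a partial normalization $C'$ of $C$, and

$$p_a(C')=(2d-1)(d-1)-\sum m_i(m_i+1)/2 .$$

If the maximal ideal of a point $P\in\mathbb P^2$ generates an invertible ideal on $C'$, then $C$ has multiplicity at most two at $P$.

Proof: The curve $C$ is Gorenstein, and $\mathfrak j$ contains the conductor of $\tilde C\to C$. Duality gives $\mathcal O'\subset\pi_*\mathcal O_{\tilde C}$, and shows that $\mathcal O'/\mathcal O_C$ has the same length as $\mathcal O_C/\mathfrak j$. The genus formula will follow once $\mathcal O'$ is known to be a ring. For this it suffices to prove $\mathcal O'\mathfrak j\subset\mathfrak j$, since then $\mathcal O'=\mathcal End(\mathfrak j)$.

Let $h$ be a nonzero local function on $\mathbb P^2$ that restricts to an element of $\mathcal O'\mathfrak j$. Then $\pi^*h$ lies in the sum of the ideals of $E$ and $\tilde C$. Write $\operatorname{div}\pi^*h=A+R$, where $A$ is the largest subdivisor of $E$ contained in this divisor. Suppose that $B=E-A$ is nonzero.

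After division by an equation of $A$, an equation of $R$ lies in the sum of the ideals of $B$ and $\tilde C$. As $R$ contains no component of $B$, we get $R\cdot B\ge\tilde C\cdot B$. This reads $-A\cdot B\ge-2E\cdot B$, or $E\cdot B+B^2\ge0$. But $E\cdot B\le0$, and $B^2<0$ because $B$ is exceptional. Hence $B=0$ and $h\in\mathcal J$.

For the last assertion, choose general local linear coordinates $\ell,\ell'$ at $P$. Then $\ell$ generates the invertible ideal, so $\ell'/\ell\in\mathcal O'$ and $\ell'\mathcal J\subset(\ell,f)$. Restrict to the line $\ell=0$. If $P$ is real of multiplicity $2m$, the ideal $\mathcal J$ has order $m$ on this line by Lemma 3 iii). Thus $m+1\ge2m$. If $P$ is not real, then $\mathcal J=\mathcal O$ near $P$, and the multiplicity is at most one. ∎

The next lemma is a form of Petrovsky's inequality [12]. The proof is the usual double covering argument, for which compare [18], with the multiplicities retained.

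**Lemma 9**

We have $p_a(C')\ge\frac12(d-1)(d-2)-1$.

Proof: After the $N$ real blow-ups, complete the canonical resolution of the double plane $w^2=f$ by blowing up conjugate pairs of points. We get a nonsingular double cover $Y\to Z$, branched along a nonsingular curve $B$ of class $2D$ without real points. Each blow-up replaces $D$ by $D-lE_i$ for some integer $l\ge1$, and $l=m_i$ at the real centres. By Zariski's theorem [19], a cyclic plane of prime power degree with irreducible branch curve has irregularity zero. Hence $H^1(Y)=H^3(Y)=0$.

The equations $w^2=f$ and $w^2=-f$ give two real structures on $Y$, which differ by the covering involution. The first has an unramified double cover of $Z(\mathbb R)$ as its real part, with Euler characteristic $2(1-N)$. The second has no real points.

Subtract their Lefschetz formulas. The first conjugation then has trace $1-N$ on the part $H^2(Y)^-$ where the covering involution acts as $-1$. Conjugation interchanges $H^{2,0}$ and $H^{0,2}$, so

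$$N-1\le\dim H^{1,1}(Y)^- .$$

The standard formulas for a double cover give

$$\dim H^2(Y)^-=\chi(Z)-\chi(B),\qquad -\chi(B)=4D^2+2D\cdot K_Z,\qquad 2p_g(Y)=2+D^2+D\cdot K_Z .$$

Thus $\dim H^{1,1}(Y)^-=\chi(Z)+3D^2+D\cdot K_Z-2$. On $\mathbb P^2$ this expression is $3d^2-3d+1$, and each blow-up lowers it by $3l^2-l-1>0$. Discarding the nonreal centres, we obtain

$$\sum m_i(m_i+1)\le\sum(3m_i^2-m_i)\le3d^2-3d+2 .$$

Now use Lemma 8. ∎

**Lemma 10**

If $d\ge4$, the pullback of $Q$ to $C'$ is not a direct sum of line bundles of different degrees.

Proof: Suppose that it is $\Lambda_1\oplus\Lambda_2$, with $\deg\Lambda_1\le d-1$ and $\deg\Lambda_2\ge d+1$. The surjections $\mathcal O^3\to\Lambda_i$ are given by triples of sections $a=(a_j)$ and $b=(b_j)$, and $x=a\times b$. Let $U_1$ and $U_2$ be the spans of these triples.

If $\dim U_1<3$, some nonzero constant vector $P$ maps to zero in $\Lambda_1$. Its image in $Q$ is then a section of $\Lambda_2$, whose ideal of zeros is generated by the maximal ideal of the point $P$. This ideal is invertible, and its degree $\deg\Lambda_2$ is the multiplicity of $C$ at $P$. Lemma 8 gives $\deg\Lambda_2\le2$, which is false. So $\dim U_1=3$. In the same way, $\dim U_2=3$ whenever $\deg\Lambda_1>2$.

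If $a:C'\to\mathbb P^2$ is birational onto its image, then

$$p_a(C')\le\tfrac12(d-2)(d-3)\le\tfrac12(d-1)(d-2)-2,$$

contrary to Lemma 9.

Otherwise $a$ has degree at least two onto a curve of degree at least two. Then $\deg\Lambda_1\ge4$, so $d\ge5$ and $\dim U_2=3$. Let $\mathbb F$ be the function field of the image. The ratios of the coordinates of $a\times b$ generate the function field of $C$. Hence two of the $b_j$, say $b_1$ and $b_2$, are independent over $\mathbb F$, and $U_1b_1+U_1b_2$ has dimension six.

If this space contained $U_1b_3$, we would have $b_3=\xi_1b_1+\xi_2b_2$ with $\xi_i\in\mathbb F$ and $\xi_iU_1\subset U_1$. The $\xi_i$ would then be constant, contrary to $\dim U_2=3$. Therefore the products $a_ib_j$ map $C'$ birationally onto a curve of degree $2d$ that spans a projective space of dimension at least six. By Lemma 4,

$$p_a(C')\le\sum_{j\ge1}\max\{0,2d-1-5j\}\le\sum_{j\ge1}\max\{0,2d-1-4j\}-2 .$$

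The second inequality holds because, for $d\ge5$, the terms $j=1,2$ each differ by at least one. The last sum is $\frac12(d-1)(d-2)$, and Lemma 9 is again contradicted. ∎

**Theorem 4**

Let $d\ge4$ be even, and let $f$ be a nonnegative ternary form of degree $2d$. Then $f(x)=H(xx^T)$ for a form $H$ of degree $d$ that is nonnegative on all real symmetric $3\times3$ matrices.

Proof: Let $\mathcal B=\operatorname{Sym}^2Q^*$ be the bundle of symmetric matrices $B$ with $Bx=0$. Let $[x]$ be the matrix of $v\mapsto x\times v$. There are exact sequences

$$0\to\mathcal B\to\mathcal O^6\xrightarrow{A\mapsto Ax}\mathcal O(1)^3\to0, \tag{2}$$

$$0\to\mathcal O(-3)^3\to\mathcal O(-2)^6\xrightarrow{S\mapsto[x]S[x]^T}\mathcal B\to0. \tag{3}$$

*Step 1. A linear problem.* It suffices to find a symmetric matrix $A$ of forms of degree $2d-2$ such that

$$Ax=\nabla f,\qquad A\prec f. \tag{4}$$

Indeed, choose any form $L_0$ with $L_0(xx^T)=f(x)$. Then $A-2\nabla L_0(xx^T)$ is a section of $\mathcal B(2d-2)$. By (3) it equals $2[x]S[x]^T$, with $S$ symmetric of degree $2d-4$. Write $S=\mu(xx^T)$, and put

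$$L=L_0+\operatorname{tr}\big(\mu(u)\operatorname{adj}u\big).$$

At $u=xx^T$ the adjugate vanishes and has derivative $U\mapsto[x]^TU[x]$. Hence $2\nabla L(xx^T)=A$, and Theorem 2 applies.

*Step 2. Reducible forms.* Apply Lemma 5. If there is no factor $\gamma_j$, then $f$ is a sum of two squares of forms of even degree, and the theorem is clear.

Suppose that $f=\gamma q$, where $\gamma$ is one of the $\gamma_j$, of degree $\delta$, and $q$ is nonnegative of degree $\delta'>0$. We have $H^1(\mathcal J_\gamma(\delta-3))=0$ by Lemma 6, and $H^2(\mathcal J_\gamma(\delta-4))=0$ since $\delta\ge2$. Thus (3) gives $H^1(\mathcal J_\gamma\otimes\mathcal B(\delta-1))=0$. By (2) there are symmetric matrices $A_j\prec\gamma$ with $A_jx=x_j\nabla\gamma$. Now

$$\Big(\sum_j\frac{\partial q}{\partial x_j}A_j\Big)x=\delta'q\nabla\gamma,\qquad 
(\nabla\gamma\,\nabla q^T+\nabla q\,\nabla\gamma^T)x=\delta'q\nabla\gamma+\delta\gamma\nabla q .$$

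Both matrices are $\prec\gamma q$, and a linear combination of them solves (4).

*Step 3. Irreducible forms.* Let $f$ be irreducible over $\mathbb C$. The sequence (2) splits locally, and the entries of $\nabla f$ lie in $\mathcal A\subset\mathcal J$. So there are local symmetric solutions $A_\alpha$ of $A_\alpha x=\nabla f$ with entries in $\mathcal A$. Problem (4) is solvable if the class of the cocycle $A_\alpha-A_\beta$ in $H^1(\mathcal J\otimes\mathcal B(2d-2))$ is zero.

By (2), $H^1(\mathcal B(-2))=0$. It is therefore enough that the class vanish in $H^1(C,\mathfrak j\otimes\mathcal B(2d-2))$. Since $\omega_C=\mathcal O_C(2d-3)$, the Serre dual of this space is

$$H^0\big(C',\operatorname{Sym}^2Q\otimes\mathcal O(-1)\big).$$

Its elements $\varphi$ are the trace-free endomorphisms of $Q$ on $C'$. We show that each $\varphi$ pairs to zero with the cocycle.

Let $\varpi$ be the Poincaré residue form, defined on the curve by $\varpi\,\nabla f=x\times dx$. The matrices $A_\alpha\varpi$ are regular on $\hat C$, because their entries are adjoint. The pairing can thus be computed in $H^1(\hat C,\omega_{\hat C})$. For local vector functions $v,w$ on $\hat C$, put

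$$\theta_\alpha(v,w)=v^TA_\alpha w\;\varpi+\det(x,v,dw)+\det(x,w,dv).$$

Replacing $v$ by $v+tx$ changes the first term by $t\det(w,x,dx)$ and the last by $t\det(x,w,dx)$. These cancel, so $\theta_\alpha(v,w)$ depends only on the images of $v$ and $w$ in $Q$. Also,

$$\theta_\alpha(v,w)-\theta_\beta(v,w)=v^T(A_\alpha-A_\beta)w\;\varpi .$$

The determinant of $\varphi$ is constant. If it is zero and $\varphi\ne0$, then locally $\varphi=t\,v\otimes v$, where $v$ generates a fixed line subbundle of $Q$ on $\hat C$. The regular forms $t\,\theta_\alpha(v,v)$ do not depend on the choice of generator. They exhibit the paired cocycle as a coboundary.

If the determinant is not zero, the eigenspaces of $\varphi$ give a splitting $Q=\Lambda_1\oplus\Lambda_2$ on $C'$. For local generators $v_i$ of $\Lambda_i$, the section $\varphi$ is a constant multiple of $v_1v_2/\det(x,v_1,v_2)$. When $v_i$ is replaced by $t_iv_i$, the regular form

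$$\theta_\alpha(v_1,v_2)/\det(x,v_1,v_2)$$

changes by $d\log(t_2/t_1)$. The paired cocycle is thus cohomologous to a multiple of the Chern class of $\Lambda_1\otimes\Lambda_2^{-1}$. This class is zero by Lemma 10. ∎

## 6. EXAMPLES.

The first two examples exclude the remaining varieties of Lemma 1.

**Example 1**

Consider a nonsingular real quadric other than a conic or $S(1,1)$, with a real point. Up to sign and real coordinates, its equation is

$$g=x^2+y^2+z^2-t^2+\sum_j\pm v_j^2,$$

where the variables $v_j$ may be absent. Put $R^2=x^2+y^2+z^2$ and

$$f=x^2y^2+y^2z^2+z^2x^2-\sqrt3\,xyzt+R^2|v|^2 .$$

We use the elementary inequalities $x^2y^2+y^2z^2+z^2x^2\ge\sqrt3\,|xyz|R$ and $\sqrt3\,|xyz|\le R^3$. They give

$$f\ge-R^3\big|R-|t|\big|+R^2|v|^2\ge R^2\big(|v|^2-|R^2-t^2|\big),$$

so $f\ge0$ on $g=0$.

On the sphere $v=0$, $t=R=1$, the form $f$ vanishes at the six points on the coordinate axes. It also vanishes at the four points $(\pm1,\pm1,\pm1)/\sqrt3$ with $xyz>0$. If $f+\mu g\ge0$, its derivative in $t$ vanishes at these ten points. This forces $\mu=0$ on the octahedron and $\mu=-1/6$ on the tetrahedron.

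A polynomial of degree at most two has the same mean on these two sets. Hence $f$ has no natural multiplier function.

**Example 2**

Let $X=S(a,b,c)$ with $a\le b\le c$. Put

$$r_0=y_0y_2,\qquad \ell_1=p_0y_0+p_1y_1,\qquad \ell_2=p_2y_1+p_3y_2 .$$

Here $p_0,p_1,p_2,p_3$ are binary forms in $x$ of degrees $a,b,b,c$, whose product has only simple real zeros. The equations $r_0=\ell_1=\ell_2=0$ have one solution over each of these zeros and no others. This gives $a+2b+c$ real points, which is the full intersection number, so the intersection is transversal.

Let $\ell_i'$ be small general real perturbations of $\ell_i$, and put $r_i=\ell_i\ell_i'$ for $i=1,2$. Then $\mathfrak r=(r_0,r_1,r_2)$ defines a reduced finite set $Z$, all of whose points are real.

Write $r_i=y_0^2q_{i0}+y_1q_{i1}+y_2q_{i2}$, and let $h=\det(q_{ij})$. This polynomial has class $2\eta+(a+b)\rho$. Cramer's rule gives $y_0^2h,\ y_1h,\ y_2h\in\mathfrak r$. Hence $|h|\le\text{const}\cdot\sum|r_i|$ for $|x|=|y|=1$. For small $\varepsilon>0$, the quartic

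$$f=(x_0^2+x_1^2)^{a+c}r_0^2+r_1^2+r_2^2+\varepsilon\,x_0^{\,c-b}h\,r_0$$

is therefore nonnegative on $X$ and vanishes on $Z$.

Every section of $\mathcal O(3\eta)$ that vanishes on $Z$ belongs to $\mathfrak r$. To see this, twist the Koszul resolution of $Z$ by $3\eta$. The line bundles in its second term have degree $-1$ on the fibres, so they have no cohomology. Its third term is $\mathcal O(-3\eta+(a+c)\rho)$, whose $H^2$ is $H^0(\mathbb P^1,\mathcal O(-b))=0$.

Suppose that $f$ has a nonnegative quartic extension. The first derivatives of the extension vanish on $Z$, so they restrict to elements of $\mathfrak r$. By the chain rule $\partial f/\partial y_2\in\mathfrak r$, which means that $x_0^{\,c-b}y_0h\in\mathfrak r$.

Fix a general $x$. The $r_i$ then form a regular sequence in $\mathbb C[y]$, and $y_0h$ is the determinant of a matrix expressing them in terms of $y_0,y_1,y_2$. By Wiebe's theorem [20], such a determinant generates the socle of $\mathbb C[y]/\mathfrak r$ and is not in $\mathfrak r$. This is a contradiction.

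On a scroll of higher dimension, use the same quartic in three of the blocks of coordinates. A nonnegative extension would give one for $S(a,b,c)$ on setting the other blocks to zero.

**Proof of Theorem 1.**

Clearly i) implies ii). A nonnegative quadratic form on $\mathbb R^n$ is a sum of squares, so ii) places $X$ in the list of Lemma 1. Examples 1 and 2 then leave only the varieties in iii).

Assume iii). Degree two is covered by Lemma 1, and the whole space needs no argument. On a rational normal curve, a nonnegative form is a nonnegative binary form. It is a sum of two squares, and each square root extends to the ambient space. Theorems 3 and 4 give the remaining cases. ∎

**Example 3**

Let $g$ be a nondegenerate indefinite quadratic form in at least three variables. By Theorem 1, Finsler's lemma extends to forms $f$ of all even degrees exactly when $\pm g$ has signature $(2,1)$ or $(2,2)$.

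For the Veronese surface, Theorem 1 says that every nonnegative ternary form of degree $4k$ equals

$$H(x^2,y^2,z^2,xy,yz,zx)$$

for a form $H$ of degree $2k$ that is nonnegative on $\mathbb R^6$.

**Example 4**

We return to minimization. Let $X$ be one of the varieties in Theorem 1 iii), and set one coordinate equal to one in its quadratic equations. Let $f$ have degree at most $d$, with $d\ge4$ even, and let its constrained infimum $f^*$ be finite.

The affine real points are dense in $X(\mathbb R)$, so the homogenization of $f-f^*$ to degree $d$ is nonnegative on $X$. Thus there is a polynomial multiplier function of degree at most $d-2$ such that

$$H(u,c)=f+\mu^Tg+c\,g^Tg\ \ge\ f^*+c\,g^Tg .$$

For every $c>0$, the polynomial $H$ has degree at most $d$, has unconstrained infimum $f^*$, and has exactly the constrained global minimizers as its global minimizers. No second-order condition, compactness or attainment is needed.

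This applies, for instance, to the constraint $u_3=u_1u_2$. By Example 1 it fails for $u_3=u_1^2+u_2^2$ and for the sphere.

## 7. COMPUTATIONAL ASPECTS.

Theorem 1 asserts existence. The multipliers in its proof depend on the zeros of $f$, so the proof is not a method for locating those zeros.

Once the ideal $\mathcal J$ is known, the condition $L_u\in\mathcal J$ is a linear system for the coefficients of $\mu$. Suppose that the real zeros of $f$ on $X$ are finite in number and nondegenerate. The hypothesis of Theorem 2 then says that $\mu$ is a Lagrange multiplier at all of them simultaneously. This is the condition $\mu(u^*)=\lambda^*$ of [1], imposed at every global minimizer. Theorems 3 and 4 show that this system is consistent in the natural degree, and Example 1 shows how it can be inconsistent elsewhere.

On any nonsingular real quadric one can instead accept a denominator. Normalize $g=\sum\pm u_i^2$. The multiplier function of [1] and [2] is then $-g_uf_u^T/(4|u|^2)$, and clearing its denominator gives

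$$L=|u|^2f-\tfrac14\,(g_uf_u^T)\,g .$$

At feasible unit vectors, $L_u$ is the sum of $2fu^T$ and the tangential gradient of $f$, so $L_u\prec f$. By Theorem 2, $|u|^2f$ has a natural multiplier function whenever $f$ is nonnegative on the quadric. Among these quadrics, the factor $|u|^2$ can always be omitted only in signatures $(2,1)$ and $(2,2)$.

Singular or reducible varieties $X$, and inequality constraints, are not covered by the classification.
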